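\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}

\begin{document}
\sloppy

\title{Codes with Restricted Query Size Determine\\ the Optimal Storage of Batch Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A general batch code stores $k$ symbols on $m$ servers so that any $t$ distinct symbols can be decoded jointly from one read per server. We prove that its optimal length equals, up to a constant factor, the optimal length of a primitive batch code with query size $\lfloor m/t\rfloor$ for only $\tau=\min\{t,\lceil\log(k/t)\rceil\}$ requests. This holds when $m/t>1$ is bounded and stays away from the integers, and $k/t$ is at least a suitable power of $\log k$. It covers all codes over a fixed alphabet, and linear codes uniformly over all finite fields. In this range, over a fixed alphabet, the optimal length is $\Theta(k\tau)$ for $1<m/t<2$ and $\Theta(k\tau/\log\tau)$ for $2<m/t<3$. For $k\ge t(\log k)^7$ and $\tau\to\infty$, we also obtain binary codes of rate $1-o(1)$ on $t\cdot\tau^{o(1)}$ servers.
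\end{abstract}

\section{Introduction}

Batch codes were introduced by Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{Ishai}. In their model, $k$ symbols are encoded into $n$ symbols on $m$ servers, and any $t$ distinct symbols must be decodable from one read per server. The aim is to keep both $n/k$ and $m/t$ small. For $m=O(t)$, replication along an expander gives $n=O(k\log k)$~\cite{Ishai}. Codes based on replication were studied further in~\cite{PSW}. A counting argument going back to~\cite{UW} shows that they cannot do better when $m=O(t)$ and, for example, $t=\sqrt k$.

Much of the later work concerns \emph{primitive multiset} codes, in which each server holds one symbol, requests may repeat, and each request is decoded separately~\cite{AY,DGRS,LW}. Lower bounds for multiset codes on few servers appear in~\cite{Ishai,KWZ}, and their connection to locally decodable codes was observed in~\cite{Ishai}. Zhang and Skachek~\cite{ZS} introduced primitive codes with \emph{restricted query size}, where each request reads at most $r$ symbols, and proved a Singleton-type bound for them. This direction was continued in~\cite{OHRS,Survey,TS}.

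These codes look far more special than the original ones. In the original model a symbol is never requested twice, and the decoder may use all $m$ answers to compute each requested symbol.

In this work, we show that the two storage problems are nevertheless the same up to constant factors (Theorem~\ref{thm:main}). The query size is $r=\lfloor m/t\rfloor$, and the number of requests drops from $t$ to
\begin{equation}
\tau\triangleq\min\{t,\lceil\log(k/t)\rceil\}\;.
\label{eq:tau}
\end{equation}
We assume that $m/t>1$ is bounded and stays away from the integers, and that $k\ge t(\log k)^A$ for a suitable constant $A$.

Under these assumptions, over a fixed alphabet, this determines the order of the optimal storage for $m<3t$. Below $2t$ servers, no code improves on replication by more than a constant factor. Between $2t$ and $3t$ servers, coding saves a factor of $\Theta(\log\tau)$. For $r\ge3$ the equivalence still holds, but our explicit bounds do not meet. Our construction also gives binary codes of rate $1-o(1)$ on $t(\log k)^{o(1)}$ servers, for $k\ge t(\log k)^7$ and $\tau\to\infty$ (Theorem~\ref{thm:rate}).

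The lower bound separates a family of query sets into small cores and a remainder that can be covered by a random sample. This idea comes from work on sample-based algorithms~\cite{FLV,GL} and on sunflowers~\cite{ALWZ}. We combine it with the theorem of Park and Pham~\cite{PP} and the counting argument of~\cite{UW}. The construction replaces the copies of a symbol in~\cite{Ishai,UW} by recovery sets. The explicit lower bounds adapt the method of Kerenidis and de~Wolf~\cite{KdW}.

\section{Notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. The alphabet $\Sigma$ has size $q\ge2$. A code is an injective map $\C:\Sigma^k\to\Sigma^n$, and we write $\by=\C(\bx)$. A set $S\subseteq[n]$ is a \emph{recovery set} for $i\in[k]$ if $x_i$ is a function of $\by|_S$.

\begin{definition}[\cite{ZS}]
A \emph{$(k,n,r,t)$ batch code} is a code in which every multiset of $t$ indices has $t$ pairwise disjoint recovery sets, one per request, each of size at most $r$. The smallest length of such a code is denoted by $n_r(k,t)$. If only the multisets $\{i,\dots,i\}$ must be served, we speak of a \emph{$(k,n,r,t)$ PIR code}.
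\end{definition}

\begin{definition}[\cite{Ishai}]
A \emph{general $[k,n,t,m]$ batch code} is a code together with an assignment of each coordinate to one of $m$ servers, with the following property. For every $I\subseteq[k]$ of size $t$ there is a set $Z_I\subseteq[n]$, with at most one coordinate on each server, such that $\bx|_I$ is a function of $\by|_{Z_I}$. The smallest length of such a code is denoted by $N(k,t,m)$.
\end{definition}

Clearly $m\ge t$, and $k\le n_r(k,t)\le kt$. The following standard observation lets us work with PIR codes.

\begin{lemma}\label{lem:pir}
Repeating a $(k,n,r,t)$ PIR code $a$ times gives a $(k,an,r,at)$ PIR code. A $(k,n,r,rt)$ PIR code is a $(k,n,r,t)$ batch code.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, serve the requests one at a time. Fewer than $rt$ coordinates are in use before each step, so one of the $rt$ disjoint recovery sets is still available.
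\end{proof}

The next estimate is used in both directions of our proof. Given a graph and a set $I$ of vertices, call $i\in I$ \emph{isolated} if it has no neighbour in $I$.

\begin{lemma}\label{lem:count}
Consider a graph on $v$ vertices with degrees at most $\Delta$. Let $1\le a\le s\le v/2$ be integers, and let $I$ be a uniformly random set of $s$ vertices. The probability that at least $2a-1$ members of $I$ are not isolated is at most $\left(2e\Delta s^2/(av)\right)^a$.
\end{lemma}

\begin{proof}
Properly two-colour a spanning forest of the graph induced on the non-isolated members. One colour class contains $a$ vertices, each with a neighbour among the other $s-a$ members of $I$. So there are at most $\binom{v}{s-a}\binom{\Delta s}{a}$ such sets $I$. Finally, $\binom{v}{s-a}\le(2s/v)^a\binom vs$ and $\binom{\Delta s}{a}\le(e\Delta s/a)^a$.
\end{proof}

The main result of the paper is the following.

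\begin{theorem}\label{thm:main}
Fix an integer $r\ge1$, a real $0<\epsilon\le1/2$, and $q$. There is a constant $A$ such that, whenever
\begin{equation}
k\ge4\quad\text{and}\quad k\ge t(\log k)^A\;,
\label{eq:range}
\end{equation}
and $(r+\epsilon)t\le m\le(r+1-\epsilon)t$, we have
\[
N(k,t,m)=\Theta\big(n_r(k,\tau)\big)\;,
\]
with $\tau$ as in~(\ref{eq:tau}). The constants depend only on $r$, $\epsilon$ and $q$. The same holds when both minima are taken over linear codes over $\ff_q$, and then no constant depends on $q$.
\end{theorem}

The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper}. Condition~(\ref{eq:range}) implies $k\ge2^A$, so by increasing $A$ we may assume that $k$ exceeds any given constant.

\section{Lower Bound on the Length of Batch Codes}

In this section, $\C$ is a general $[k,n,t,m]$ batch code with $m\le(r+1-\epsilon)t$, and~(\ref{eq:range}) holds. We find a subcode of $\C$ with query size $r$.

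Put $\ell=\lceil\log k\rceil$. If $n>k\ell$, then already $n\ge k\tau\ge n_r(k,\tau)$. We therefore assume $n\le k\ell$. Define the constants
\[
\eta=\frac{\epsilon}{10(r+1)}\;,\quad
\alpha=\left\lceil\frac{2(r+1)}{\eta}\right\rceil,\quad j=18\alpha\;,
\]
and the following fixed powers of $\ell$:
\[
\kappa=\ell^6\;,\qquad \lambda=\kappa^{2j+2}\;,\qquad B=\lambda^{\alpha}\;.
\]
Note that $m/(r+1)\le(1-10\eta)t$.

Let $V\subseteq[n]$ contain each coordinate independently with probability $\ell^{-3}$. A random set $R\subseteq[n]$ is \emph{$\theta$-spread} if $\Pr[D\subseteq R]\le\theta^{-|D|}$ for all $D\subseteq[n]$. We need three auxiliary results.

\begin{lemma}\label{lem:spread}
Let $R$ be $\eta\kappa$-spread, with $|R|\le m$ always. With probability at least $1-1/(4k)$, the set $V$ contains some possible value of $R$.
\end{lemma}

\begin{proof}
We use~\cite[Theorem 1.1]{PP} in the following form, with an absolute constant $K_0$. Let $\mathcal H$ be a family of sets of size at most $m$. Suppose that $\sum_{D\in\mathcal G}\theta^{-|D|}>1/2$ whenever every member of $\mathcal H$ contains a member of $\mathcal G$. Then a random set of density $p_0=K_0\log(2m)/\theta\le1$ contains a member of $\mathcal H$ with probability at least $1/2$.

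By the union bound, the possible values of $R$ satisfy this hypothesis with $\theta=\eta\kappa$. Then $p_0=O(\ell^{-5})$, so $V$ can be coupled to contain $\ell+2$ independent random sets of density $p_0$. They all fail with probability at most $2^{-\ell-2}\le1/(4k)$.
\end{proof}

The next lemma converts joint decoding into separate decoding.

\begin{lemma}\label{lem:pool}
Let $J\subseteq[k]$ have size $B^8t$, and let $W$ be a set of at most $\eta t$ servers. There are a nonempty $J'\subseteq J$ and a set $U\subseteq[n]$, $|U|\le2|J'|/B^2$, with the following property. For each $i\in J'$, with probability at least $1-1/(4k)$ over $V$, there is a set $S$ of at most $r$ coordinates, all stored outside $W$, such that $U\cup V\cup S$ is a recovery set for $i$.
\end{lemma}

\begin{proof}
Let $I$ be a uniformly random $t$-subset of $J$. Put $Z=Z_I$ and $a=\lceil\eta t\rceil$.

\emph{1) A common core.}
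Choose an inclusion-maximal $G\subseteq[n]$ with $\Pr[G\subseteq Z]\ge\lambda^{-|G|}$. Such a set exists, since the empty set qualifies, and $|G|\le m$. Let $\nu$ be the law of $I$ given $G\subseteq Z$. By maximality,
\begin{equation}
\nu(D\subseteq Z)\le\lambda^{-|D|}\quad\text{if } D\cap G=\varnothing\;.
\label{eq:spread}
\end{equation}
The conditioning multiplies probabilities by at most $\lambda^m\le B^{\eta t/2}\le B^{a/2}$. Hence, for every event $\mathcal E$,
\begin{equation}
\Pr[\mathcal E]\le B^{-a}\;\Longrightarrow\;\nu(\mathcal E)\le B^{-1/2}\le\eta\;.
\label{eq:transfer}
\end{equation}

\emph{2) A small core for each index.}
Call $i\in J$ \emph{typical} if $\nu(i\in I)\ge\eta/B^8$. Under $\nu$, the expected number of non-typical members of $I$ is at most $\eta t$.

For typical $i$, let $\nu_i$ be $\nu$ conditioned on $i\in I$. Since $B^8/\eta\le B^9=\lambda^{j/2}$, inequality~(\ref{eq:spread}) gives
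\begin{equation}
\nu_i(D\subseteq Z)\le\lambda^{-|D|/2}=\kappa^{-(j+1)|D|}
\label{eq:large}
\end{equation}
whenever $D\cap G=\varnothing$ and $|D|\ge j$. Define
\[
H_i=\{b\in[n]\setminus G\;:\;\nu_i(b\in Z)\ge\kappa^{-j}\}\;,
\]
and put $H_i=\varnothing$ for non-typical $i$.

We claim that $|H_i|<j\kappa^j\le B$. Otherwise, take $H\subseteq H_i$ of size $j\kappa^j$, and let $X=|Z\cap H|$. Under $\nu_i$ we have $\E X\ge j$. Using $\binom Xj\ge X-j+1$ and~(\ref{eq:large}), we obtain the contradiction
\[
1\le\E\binom Xj\le\binom{j\kappa^j}{j}\kappa^{-(j+1)j}\le(e/\kappa)^j<1\;.
\]

Moreover, $R_i=Z\setminus(G\cup H_i)$ is $\kappa$-spread under $\nu_i$. For $1\le|D|\le j$ this follows from the definition of $H_i$, and for larger $D$ it follows from~(\ref{eq:large}).

\emph{3) The cores in a batch are mostly disjoint.}
Let $P$ consist of the coordinates lying in more than $B^5$ of the sets $H_i$, and put $U=G\cup P$. Then
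\begin{equation}
|U|\le m+|J|/B^4\le2|J|/B^4\;.
\label{eq:U}
\end{equation}
Join distinct $i,i'\in J$ if $H_i\setminus P$ meets $H_{i'}\setminus P$. This graph has degrees at most $B^6$.

By Lemma~\ref{lem:count}, a uniform $I$ has at least $2a-1$ non-isolated members with probability at most $(2e/(\eta B^2))^a\le B^{-a}$. Since $2a-2<2\eta t$, it follows from~(\ref{eq:transfer}) that the expected number of non-isolated members under $\nu$ is at most $3\eta t$.

\emph{4) Many indices use at most $r$ coordinates of their core.}
Put $S_i=(Z\cap H_i)\setminus P$. Let $\mathcal E_i$ be the event that $|S_i|\le r$ and $S_i$ is stored outside $W$.

The sets $S_i$ of the isolated members of $I$ are pairwise disjoint subsets of $Z$. So at most $m/(r+1)\le(1-10\eta)t$ of them have more than $r$ elements. At most $\eta t$ of them use a server in $W$, because $Z$ has at most one coordinate on each server. Together with steps 2 and 3, this gives
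\[
\sum_{i\text{ typical}}\nu(i\in I)\,\nu_i(\mathcal E_i)\ge(10-1-1-3)\eta t=5\eta t\;.
\]
Let $J'$ be the set of typical $i$ with $\nu_i(\mathcal E_i)\ge\eta$. The other indices contribute at most $\eta t$ to the sum, so $\E_\nu|I\cap J'|\ge4\eta t$.

Suppose that $|J'|<|J|/B^2$. Then
\[
\Pr\big[|I\cap J'|\ge a\big]\le\binom ta B^{-2a}\le\Big(\frac{e}{\eta B^2}\Big)^a\le B^{-a}\;,
\]
and~(\ref{eq:transfer}) gives $\E_\nu|I\cap J'|\le2\eta t$, a contradiction. Thus $|J'|\ge|J|/B^2$, and $|U|\le2|J'|/B^2$ by~(\ref{eq:U}).

\emph{5) Sampling the remainder.}
Let $i\in J'$. Under $\nu_i$ conditioned on $\mathcal E_i$, the set $R_i$ is $\eta\kappa$-spread. By Lemma~\ref{lem:spread}, with probability at least $1-1/(4k)$ there is a batch $I\ni i$ for which $\mathcal E_i$ holds and $R_i\subseteq V$. For this batch, $Z_I\subseteq U\cup V\cup S_i$, so we can take $S=S_i$.
\end{proof}

Put $c=\eta/(4r\log(2\alpha))$ and $T=\lfloor c\tau\rfloor$. We now allow every index to have its own set of forbidden servers.

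\begin{lemma}\label{lem:round}
Assume $T\ge1$. For each $i\in[k]$, let $F_i$ be a set of at most $rT$ servers. There is $U\subseteq[n]$, $|U|\le4k/\ell^2$, such that all but at most $k/(2\ell)$ indices $i$ have a recovery set $U\cup S_i$, where $|S_i|\le r$ and $S_i$ is stored outside $F_i$.
\end{lemma}

\begin{proof}
Let $W$ be a uniformly random set of $w=\lfloor\eta t\rfloor$ servers. Since $1\le rT\le\eta t/4$, we have $w\ge\eta t/2$ and $rT\le w/2$. Using $\tau\le2\log(k/t)$, we get
\[
\Pr[F_i\subseteq W]\ge\Big(\frac{w}{2m}\Big)^{rT}\ge(2\alpha)^{-rT}\ge\sqrt{t/k}\;.
\]
Hence, among any $k/(2\ell)$ or more indices, at least $t\sqrt{k/t}/(2\ell)$ have their sets $F_i$ inside one common $W$. By~(\ref{eq:range}), this number is at least $B^8t$ when $A$ is large enough.

Apply Lemma~\ref{lem:pool} to $B^8t$ such indices, and remove the resulting set $J'$. Repeat until fewer than $k/(2\ell)$ indices remain. The removed sets are disjoint, so the sets $U$ obtained along the way have total size at most $2k/B^2\le2k/\ell^2$.

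With probability at least $3/4$, one random set $V$ works for all removed indices. With probability at least $1/2$, we have $|V|\le2n/\ell^3\le2k/\ell^2$. Fix $V$ with both properties, and take its union with all the sets $U$.
\end{proof}

We can now prove the first half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
If~(\ref{eq:range}) holds with $A$ large enough and $m\le(r+1-\epsilon)t$, then $n_r(k,\tau)=O(N(k,t,m))$. The same holds for linear codes, with constants independent of the field.
\end{theorem}

\begin{proof}
If $T=0$, then $n_r(k,\tau)\le k\tau\le n/c$. Otherwise, apply Lemma~\ref{lem:round} in $T$ rounds. In each round, $F_i$ consists of the servers used by the sets found for $i$ in the earlier rounds. Let $U$ be the union of the sets $U$ from all rounds, and let $K$ be the set of indices that succeed in every round. Since $T\le\ell$,
\[
|U|\le4k/\ell\quad\text{and}\quad|K|\ge k/2\;.
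\]
Every $i\in K$ has $T$ pairwise disjoint sets $S$, of size at most $r$, such that $U\cup S$ is a recovery set for $i$.

Fix the information symbols outside $K$. Let $\mathcal X\subseteq\Sigma^K$ consist of the words on which $\by|_U$ takes its most frequent value. Then $|\mathcal X|\ge q^{|K|-|U|}$. We claim that $\mathcal X$ projects onto all of $\Sigma^{K'}$ for some $K'\subseteq K$ of size $\Omega(k)$.

For a linear code, we may take all the fixed values to be zero. Then $\mathcal X$ is a subspace of dimension at least $k/4$, and $K'$ is any of its information sets.

In general, we use the theorem of Karpovsky and Milman~\cite{KM}: a set $\mathcal X\subseteq\Sigma^K$ has a full projection on some $d$ coordinates if
\[
|\mathcal X|>\sum_{i<d}\binom{|K|}{i}(q-1)^{|K|-i}\;.
\]
Take $d=\lceil|K|/(2q)\rceil$. By the Chernoff bound, the sum is at most $q^{|K|}e^{-k/(16q)}$. This is smaller than $q^{|K|-4k/\ell}$ once $\ell>64q\ln q$, which proves the claim.

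Encode a word of $\Sigma^{K'}$ by extending it to a word of $\mathcal X$ and applying $\C$. In the linear case this map is linear. Since $\by|_U$ is constant on $\mathcal X$, the result is a $(|K'|,n,r,T)$ PIR code.

Take a direct sum of $\lceil k/|K'|\rceil$ copies of this code, fix the surplus information symbols, and repeat the result $\lceil r\tau/T\rceil$ times. By Lemma~\ref{lem:pir}, this is a $(k,O(n),r,\tau)$ batch code.
\end{proof}

\section{Matching Construction}

In this section, we turn a PIR code with $O(\tau)$ recovery sets per symbol into a general batch code for $t$ requests. From now on, $T$ is a free parameter.

Consider a $(k,n,r,T)$ PIR code with a fixed choice of $T$ disjoint recovery sets for each index. Two indices \emph{conflict} if a chosen set of one meets a chosen set of the other.

Call a code \emph{$T$-separated} if, for every $I\subseteq[k]$ with $|I|\le t$, there are at least $|I|T/2$ pairwise disjoint sets of size at most $r$, each a recovery set for some index in $I$.

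\begin{lemma}\label{lem:mix}
Suppose that each index of a $(k,n,r,T)$ PIR code conflicts with at most $\Delta$ others, where $\Delta\ge1$ and $k/t\ge(8e\Delta)^2$. Then there are $16$ permutations of the information symbols whose encodings together form a $T$-separated code. For each $I$, the required sets lie within one of the $16$ encodings.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. Let $|I|=s\le t$. It suffices that, in one encoding, at least $s/2$ members of $I$ are isolated in the conflict graph. By Lemma~\ref{lem:count} with $a=\lceil s/4\rceil$, a given encoding fails with probability at most $(8e\Delta s/k)^a\le(s/k)^{s/8}$. The probability that all $16$ fail for some $I$ is therefore at most
\[
\sum_{s=1}^t\Big(\frac{ek}{s}\Big)^s\Big(\frac sk\Big)^{2s}
=\sum_{s=1}^t\Big(\frac{es}{k}\Big)^s<1\;.\qedhere
\]
\end{proof}

Next, we place the coordinates independently and uniformly on $M$ servers. A set of coordinates is \emph{free of} a set $W$ of servers if its elements lie on distinct servers outside $W$. If $|W|+r\le M$, a set of size at most $r$ is free of $W$ with probability at least
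\begin{equation}
\Big(1-\frac{|W|+r}{M}\Big)^r\ge1-\frac{r(|W|+r)}{M}\;.
\label{eq:free}
\end{equation}
These events are independent for disjoint sets. We say that a set of indices is \emph{served} if its symbols can be recovered with at most one read per server.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $K_1$ with the following property. If $1\le u\le t$ and $T\ge K_1(\log(k/u)+r\log(2r))$, then a $T$-separated code can be placed on $M=4r^2u$ servers so that every set of at most $u$ indices is served.
\end{lemma}

\begin{proof}
Haxell's theorem~\cite{Haxell} states the following. Consider finitely many families of sets of size at most $r$. Suppose that, for every $s\ge1$ and every $s$ of the families, no set of at most $(2r-1)(s-1)$ elements meets all members of these families. Then one can choose pairwise disjoint sets, one from each family.

The family of an index consists of the server sets of its recovery sets that have size at most $r$ and lie on distinct servers. Since $(2r-1)(s-1)\le2rs-r$, it suffices to ensure the following: whenever $|I|=s\le u$ and $|W|=2rs-r$, some index in $I$ has a recovery set of size at most $r$ that is free of $W$.

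Put $\beta=s/(2u)\le1/2$. By~(\ref{eq:free}), a given pair $(I,W)$ fails with probability at most $\beta^{sT/2}$. The number of pairs is at most
\[
\Big(\frac{ek}{s}\Big)^s\Big(\frac{eM}{2rs}\Big)^{2rs}
\le\Big(\frac{ek}{u\beta}\Big)^s\Big(\frac{er}{\beta}\Big)^{2rs}.
\]
So some pair with this value of $s$ fails with probability at most
\[
\Big(\frac{ek}{u}\,(er)^{2r}\beta^{T/2-2r-1}\Big)^s\le4^{-s}
\]
when $K_1$ is large enough. The sum over $s$ is less than one.
\end{proof}

This lemma uses more than $r$ servers per request by a constant factor. The next one lets us remove that factor.

\begin{lemma}\label{lem:dense}
Let $M>rt$ and $\pi=(1-rt/M)^r$.
\begin{enumerate}
\item If $1\le u\le t$ and $T>(2/\pi)(\ln(ek/u)+M/u)$, then a $T$-separated code can be placed on $M$ servers so that, of any $t$ indices, all but at most $u$ are served.
\item If $T\ge2M/\pi$, then a $(k,n,r,T)$ PIR code yields a general batch code for $t$ requests on $M$ servers, of length at most $n+kMe^{-M}$.
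\end{enumerate}
\end{lemma}

\begin{proof}
Say that $W$ \emph{blocks} $i$ if no recovery set for $i$ of size at most $r$ is free of $W$. We only consider sets with $|W|\le r(t-1)$. For these, the left-hand side of~(\ref{eq:free}) is at least $\pi$.

1) The probability that some $W$ blocks $u$ indices is at most $(ek/u)^u\,2^Me^{-\pi uT/2}<1$. Fix a placement for which this does not happen. Serve requests greedily, by recovery sets of size at most $r$, for as long as possible. If any request remains, the at most $r(t-1)$ busy servers block all remaining requests. Hence fewer than $u$ remain.

2) A given index is blocked by some $W$ with probability at most $2^Me^{-\pi T}\le e^{-M}$. Fix a placement with at most $ke^{-M}$ such indices, and store each of these information symbols on all $M$ servers. The greedy procedure now serves every request.
\end{proof}

\begin{theorem}\label{thm:upper}
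If~(\ref{eq:range}) holds with $A$ large enough and $m\ge(r+\epsilon)t$, then $N(k,t,m)=O(n_r(k,\tau))$. The constants depend only on $r$ and $\epsilon$, and the same holds for linear codes.
\end{theorem}

\begin{proof}
If $\epsilon t<16r^2$, store all of $\bx$ on each of $t$ servers, which takes $O(k)$ symbols. Otherwise, put
\[
g=\lfloor\epsilon t/2\rfloor\;,\quad u=\lfloor g/(4r^2)\rfloor\;,\quad M=rt+g\;.
\]
Then $u=\Theta(t)$ and $\pi=\Theta(1)$. Let $T$ be a sufficiently large constant multiple of $\tau$. By Lemma~\ref{lem:pir}, there is a $(k,n,r,T)$ PIR code with $n=O(n_r(k,\tau))$.

\emph{Case 1: $\tau=t$.} Apply part 2 of Lemma~\ref{lem:dense}.

\emph{Case 2: $\tau=\lceil\log(k/t)\rceil$.}
Replace each coordinate lying in $d\ge1$ chosen recovery sets by $\lceil d/(rT)\rceil$ copies, each used by at most $rT$ of these sets. The chosen sets have total size at most $krT$, so this adds at most $k$ coordinates. Each index now conflicts with at most $(rT)^2=O(\log^2k)$ others. By~(\ref{eq:range}) and Lemma~\ref{lem:mix}, we obtain a $T$-separated code of length $O(n)$.

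Store this code twice. Place one copy on $M$ servers by part 1 of Lemma~\ref{lem:dense}, and the other on $4r^2u\le g$ further servers by Lemma~\ref{lem:sparse}. The first copy serves all but at most $u$ requests, and the second serves the rest. The number of servers is at most $rt+2g\le m$.

All the steps preserve linearity.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Further Improvement}

If $m/t$ is allowed to grow slowly, the same construction needs almost no extra storage. We apply it to the multiplicity codes of~\cite{KSY}, with parameters chosen as in~\cite{KMRS}. These codes were used as primitive PIR and batch codes in~\cite{AY}.

\begin{theorem}\label{thm:rate}
Let $k\ge t(\log k)^7$ and $\tau\to\infty$. There are binary linear general $[k,n,t,m]$ batch codes with
\[
n=(1+o(1))k\quad\text{and}\quad m\le t\cdot2^{O(\sqrt{\log\tau\log\log\tau})}\;.
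\]
\end{theorem}

\begin{proof}
Put $h=\lceil\sqrt{\log\tau/\log\log\tau}\,\rceil+1$ and $\sigma=h^3$. Let $Q$ be a power of two between $2\sigma\tau^{2/(h-1)}$ and $4\sigma\tau^{2/(h-1)}$. Encode a polynomial $f$ over $\ff_Q$ in $h$ variables, of total degree less than $\sigma(Q-1)$, by its Hasse derivatives of order less than $\sigma$ at all points of $\ff_Q^h$. Write each value in bits.

This map is injective, since the degree is less than $\sigma Q$~\cite{KSY}. The length is at most $Q^h\sigma^h\log Q\le\tau^3$ for large $\tau$, and the rate is
\[
\prod_{i=0}^{h-1}\frac{\sigma(Q-1)+i}{Q(\sigma+i)}\ge1-\frac hQ-\frac{h^2}{\sigma}=1-o(1)\;.
\]

Fix a point $a$ and a direction $b\ne0$. The derivatives at the other $Q-1$ points of the line $a+zb$ determine the polynomial $f(a+zb)$. For $d<\sigma$, its coefficient of $z^d$ is a form of degree $d$ in $b$, whose coefficients are the derivatives of order $d$ at $a$. This form is determined by its values on any grid $\{1\}\times A_2\times\dots\times A_h$ with all $|A_i|=\sigma$.

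There are $\lfloor Q/\sigma\rfloor^{h-1}\ge\tau^2$ disjoint grids, and distinct lines through $a$ meet only at $a$. So every coded bit has $T=\tau^2$ disjoint recovery sets, each of size at most
\[
r=Q\sigma^{2h}\log Q=2^{O(\sqrt{\log\tau\log\log\tau})}\;.
\]

Encode this code systematically. Take a direct sum of enough copies to hold $k$ bits, and set the surplus bits to zero. Since $\tau^3=o(k)$, we get a systematic $(k,k+o(k),r,T)$ PIR code in which each index conflicts with at most $\tau^3$ others.

If $\tau=t$, apply part 2 of Lemma~\ref{lem:dense} with $M=4r^2t$. Here $\pi\ge3/4$, and $T\ge2M/\pi$ because $r=\tau^{o(1)}$. The added length is $kMe^{-M}=o(k)$.

Otherwise, apply Lemma~\ref{lem:mix} with $\Delta=\tau^3$, and store the systematic bits only once. The code remains $T$-separated, since each $I$ uses a single encoding, and its length is $k+o(k)$. Lemma~\ref{lem:sparse} with $u=t$ places it on $4r^2t$ servers.
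\end{proof}

\section{Asymptotic Results}

It remains to estimate $n_r(k,\tau)$. One coded symbol cannot determine two information symbols, so $n_1(k,\tau)=k\tau$.

For $r\ge2$, the bounds of~\cite{GKST,KdW} for locally decodable codes lose a factor of $\log n$. This makes them useless here, because $\tau\le\lceil\log k\rceil$. We follow the argument of~\cite{KdW}, but use a product state, which reduces the loss to $\log\tau$.

\begin{theorem}\label{thm:restricted}
Fix $q$ and $r$. For all $k\ge1$ and $\tau\ge2$, every $(k,n,r,\tau)$ PIR code, linear or not, satisfies
\[
n=\Omega\big(k\,\tau^{1/\lceil r/2\rceil}/\log\tau\big)\;.
\]
\end{theorem}

\begin{proof}
Identify $\Sigma$ with $\zz_q$, let $\omega$ be a primitive complex $q$-th root of unity, and let $\bx$ be uniform. Put $s=\lceil r/2\rceil$ and $p=\tau^{-1/s}/(2q)$. Define a distribution on $\zz_q$ by $\mu(v)=p$ for $v\ne0$ and $\mu(0)=1-(q-1)p$. Extend $\mu$ multiplicatively to vectors. Associate with $\bx$ the state
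\[
\psi_\bx=\bigotimes_{b\in[n]}\;\sum_{v\in\zz_q}\sqrt{\mu(v)}\,\omega^{vy_b}\,|v\rangle\;.
\]

We use the random access code inequality~\cite{Nayak,KdW}: if $O_i$ is the outcome of any measurement of $\psi_\bx$, chosen separately for each $i$, then $\sum_iI(x_i;O_i)$ is at most the von Neumann entropy of the average state. Each of the $n$ marginals of that state has diagonal $\mu$. By subadditivity of entropy,
\begin{equation}
\sum_{i=1}^kI(x_i;O_i)\le nH(\mu)=O\big(n\tau^{-1/s}\log\tau\big)\;.
\label{eq:nayak}
\end{equation}

Fix $i$ and one of its recovery sets $S$. We can write $\omega^{x_i}=\sum_{u\in\zz_q^S}c_u\omega^{u\cdot\by|_S}$ with $\sum|c_u|^2=1$. Hence some $u$ satisfies
\[
\big|\E\,\omega^{u\cdot\by|_S-x_i}\big|\ge q^{-r/2}\;,
\]
and necessarily $u\ne0$. Write $u=u'-u''$, where $u'$ and $u''$ each have at most $s$ nonzero entries. Then $\mu(u'),\mu(u'')\ge\beta$, where $\beta=2^{-r}p^s=\Theta(1/\tau)$. For $z\in\zz_q$, put
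\[
\phi_z=\sqrt{\beta/\mu(u')}\,|u'\rangle+\omega^{-z}\sqrt{\beta/\mu(u'')}\,|u''\rangle\;.
\]
The operators $|\phi_z\rangle\langle\phi_z|/q$ sum to at most the identity. Together with a failure outcome, they define a measurement of the factors indexed by $S$. Given $\bx$, the outcome $z$ has probability
\[
\frac{2\beta}{q}\big(1+\mathrm{Re}\,\omega^{u\cdot\by|_S-z}\big)\;.
\]

Thus the measurement succeeds with probability $2\beta$, independently of $\bx$. Given success and $\bx$, the mean of $\omega^z$ is $\omega^{u\cdot\by|_S}$ if $q=2$, and half of this if $q>2$. So, given success, $|\E\,\omega^{z-x_i}|\ge q^{-r/2}/2$. This mean would vanish if $z$ and $x_i$ were independent. By Pinsker's inequality, their mutual information given success is $\Omega(1)$.

Perform this measurement on each of the $\tau$ disjoint recovery sets of $i$. The outcomes are independent given $\bx$. Let $O_i$ record which set succeeds first, if any, and its outcome. The identity of that set is independent of $\bx$, and some set succeeds with probability $1-(1-2\beta)^\tau=\Omega(1)$. Therefore $I(x_i;O_i)=\Omega(1)$, and~(\ref{eq:nayak}) gives the claim.
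\end{proof}

\begin{corollary}\label{cor:table}
Under the assumptions of Theorem~\ref{thm:main}, with $q$ fixed and $\tau\ge2$, the overhead $N(k,t,m)/k$ satisfies the bounds in Table~\ref{table}.
\end{corollary}

\begin{table}[h]
\centering
\def\arraystretch{1.4}
\begin{tabular}{c|cc}
\hline\hline
$r=\lfloor m/t\rfloor$ & Lower bound & Upper bound\\ \hline
$1$ & $\tau$ & $\tau$\\
$2$ & $\tau/\log\tau$ & $\tau/\log\tau$\\
$\ge3$ & $\tau^{1/\lceil r/2\rceil}/\log\tau$ & $\tau/(\log\tau)^b$ \ (for $q=2$)\\
\hline\hline
\end{tabular}
\caption{Bounds on $N(k,t,m)/k$, up to constant factors. Here $b$ is any fixed positive number.}
\label{table}
\end{table}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound $n_r(k,\tau)$. The first row and the lower bounds were proved above. For the upper bounds, Lemma~\ref{lem:pir} shows that PIR codes suffice.

For $r=2$, we use the simplex code. Split $\bx$ into blocks of $h=\lceil\log\tau\rceil+1$ symbols, and store all nonempty subset sums of each block modulo $q$. Each symbol has $2^{h-1}\ge\tau$ disjoint recovery sets of size at most two. The length is at most $4\tau\lceil k/h\rceil$.

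For $r\ge3$, we use the codes of Efremenko~\cite{Efremenko}. For every dimension $h$, these are binary linear codes of length $L\le\exp(h^{o(1)})$ that are locally decodable with three queries from a constant fraction of errors. In such a linear code, every information symbol has $\Omega(L)$ disjoint recovery sets of size at most three~\cite{KT,GKST}. Take $h=\lceil(\log\tau)^b\rceil$, so that $L\le\tau$ for large $\tau$. Repeat the code $O(\tau/L)$ times, and take a direct sum of $\lceil k/h\rceil$ copies.
\end{proof}

\begin{example}
Take $q=2$ and $t=\lfloor\sqrt k\rfloor$, so that $\tau=\Theta(\log k)$. With $\lceil1.9t\rceil$ servers, the optimal length is $\Theta(k\log k)$. With $\lceil2.1t\rceil$ servers it is $\Theta(k\log k/\log\log k)$, and it has the same order with $\lceil2.9t\rceil$ servers. With $\lceil3.1t\rceil$ servers, it falls by more than any fixed power of $\log\log k$. By Theorem~\ref{thm:rate}, $t(\log k)^{o(1)}$ servers suffice for length $k+o(k)$.
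\end{example}

We do not determine the order of $n_r(k,\tau)$ for $r\ge3$. By the last step of the proof of Corollary~\ref{cor:table}, a lower bound of $k\tau^{1-o(1)}$ would rule out linear $r$-query locally decodable codes of polynomial length. Theorem~\ref{thm:main} also leaves open the cases where $m/t$ tends to an integer, or where $k/t$ is smaller than $(\log k)^A$.

\end{document}
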